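# A Product Space Reformulation of Minimal Dimension for Monotone Inclusions and Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campoy showed that a monotone inclusion with $r$ operators on a Hilbert space $\mathcal H$ is equivalent to a two-operator inclusion on $\mathcal H^{r-1}$ with explicit resolvents. We lower the exponent to $\min\{r-1,\max\{s,2\}\}$, where $s$ counts only the operators that are not normal cones to affine subspaces. The affine constraints must satisfy the usual qualification, which in finite dimension is just their consistency. The resolvents remain explicit for every parameter, and problems described by sets, convex or not, become problems with two sets. We then prove that this exponent is exactly the least dimension of a two-set reformulation built from linear operations and any number of projections. The proof rests on a classification of the formulas that always produce a projector. We also show that our construction has the best possible order of conditioning below dimension $r-1$.

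**Keywords** Product space reformulation · Minimal lifting · Monotone inclusions · Feasibility problem · Douglas–Rachford algorithm

**MSC 2020:** 47H05 · 47J25 · 49M27 · 65K10 · 90C25

## 1 Introduction

Many problems in optimization ask for a zero of a sum of monotone operators, some of which only encode linear equations. We write such a problem as

$$\text{Find } x\in\mathcal H \text{ such that } 0\in M(x),\qquad M:=\sum_{i=1}^sA_i+\sum_{k=1}^mN_{D_k}. \tag{1.1}$$

Here $A_1,\dots,A_s$ are maximally monotone operators on a real Hilbert space $\mathcal H$, and $N_{D_k}$ is the normal cone to a closed affine subspace $D_k$. There are $r:=s+m$ operators, each accessible through its resolvent, and the general sum is the case $m=0$. A companion problem is to evaluate the resolvent of $M$.

A product space reformulation replaces (1.1) by an inclusion with two operators whose resolvents are computable, so that any two-operator method can be applied. Pierra's reformulation [14] works in $\mathcal H^r$. Campoy [8, Theorem 3.3] reduced the space to $\mathcal H^{r-1}$, and later studied the regularity of the resulting sets [9].

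The exponent $r-1$ has since become the benchmark. Ryu [15] proved that three operators cannot be handled by a resolvent splitting on $\mathcal H$ itself. Malitsky and Tam [12] proved that $r-1$ copies of $\mathcal H$ are needed when each resolvent is evaluated once per iteration, and Morin, Banert and Giselsson [13] extended the count to forward evaluations. Many algorithms attain these bounds [1, 7, 11, 16, 17]. The analyses of such methods for linear subspaces [2, 6] also take place in $\mathcal H^{r-1}$.

These lower bounds concern arbitrary operators. They do not decide whether every affine constraint must cost one dimension. Nor do they decide whether Campoy's reformulation is optimal for consistent feasibility problems, where averaged projections already give a fixed point iteration on $\mathcal H$. In this paper we answer both questions. The relevant number is

$$d^*(s,m):=\min\{r-1,\ \max\{s,2\}\}. \tag{1.2}$$

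- Problem (1.1) has a two-operator reformulation in dimension $d^*(s,m)$, with the same properties as Campoy's (Theorem 3.3). This is strictly below $r-1$ whenever $m\ge2$ and $r\ge4$. For instance, two operators and any number of affine constraints fit in $\mathcal H^2$.
- For every $s$ and $m$ with $r\ge2$, no two-set reformulation has smaller dimension, however many projections it uses (Theorem 4.6). In particular, $r-1$ is optimal for general convex sets, even when they share an interior point.
- For subspaces, the worst-case angle between our two sets is of the order of the square of the angle in Pierra's reformulation. No reformulation of dimension less than $r-1$ does better (Theorem 4.7).

As in [12, 15], the lower bounds refer to procedures that combine the given resolvents by fixed linear operations. The reduction in dimension costs four projections per affine constraint and the loss in angle just described, so we make no claim about running time.

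Our construction bends Campoy's diagonal by a product of small rotations, one for each affine constraint. This is a product of Lie–Trotter type. Similar products with one auxiliary two-dimensional factor are used to build approximate block encodings in quantum computing [19], whereas we need an exact description of a kernel and a range. The resolvent formula then comes from the classical rule for composition with an isometry; see [5, Chapter 23] and [10].

For the lower bound, we adopt from [12, 15] the idea of building instances that interpolate prescribed oracle answers. The closest results to our classification are those of Zarantonello [18] and of Bauschke, Bui and Wang [4], who determined when a sum or a linear combination of given projectors is a projector. We treat arbitrarily nested formulas that must yield a projector for all sets.

Section 2 gathers the auxiliary results. The reformulation is constructed in Section 3. Section 4 deals with feasibility problems and contains the main lower bounds. Section 5 derives a splitting algorithm.

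## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Product spaces carry the sum of the inner products of their factors. A *Euclidean space* is a finite-dimensional real Hilbert space. Other notation follows [5].

### 2.1 Operators

The resolvent of $A:\mathcal H\rightrightarrows\mathcal H$ with parameter $\gamma>0$ is $J_{\gamma A}:=(\operatorname{Id}+\gamma A)^{-1}$. By Minty's theorem [5, Theorem 21.1], a monotone operator is maximally monotone exactly when its resolvent has full domain.

**Fact 2.1.** *Let $A,B$ be maximally monotone with $\operatorname{zer}(A+B)\ne\emptyset$, let $\gamma>0$ and $\lambda\in{]0,2[}$, and set*
$$z_{n+1}=z_n+\lambda\big(J_{\gamma A}(2J_{\gamma B}z_n-z_n)-J_{\gamma B}z_n\big).$$
*Then $(J_{\gamma B}z_n)$ converges weakly to a zero of $A+B$. The convergence is strong if $B$ is uniformly monotone.*

*Proof.* See [5, Theorem 26.11]. ∎

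### 2.2 Sets

We denote by $d_C$ and $P_C$ the distance function and the possibly set-valued projector of a nonempty set $C$. The set is *proximinal* if $P_C$ has nonempty values.

**Fact 2.2.** *Let $C$ be nonempty, closed and convex. Then $J_{\gamma N_C}=P_C$. Moreover, $c=P_C(y)$ if and only if $c\in C$ and $\langle y-c,v-c\rangle\le0$ for all $v\in C$.*

*Proof.* See [5, Theorem 3.16 and Example 23.4]. ∎

Given closed affine subspaces $D_1,\dots,D_m$, we put
$$D:=\bigcap_kD_k,\qquad V_k:=D_k-D_k,\qquad V:=\bigcap_kV_k,\qquad Q_k:=P_{V_k^\perp}.$$
If $a\in D$, then $x-P_{D_k}(x)=Q_k(x-a)$. We will use the qualification

$$D\ne\emptyset\quad\text{and}\quad V_1^\perp+\dots+V_m^\perp\ \text{ is closed}. \tag{Q}$$

Under (Q) this sum equals $V^\perp$, so that $\sum_kN_{D_k}=N_D$. Closedness is automatic in finite dimension. When $D\neq\emptyset$, the regularity of the family is measured by

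$$\kappa:=\inf_{x\notin D}\ \frac{\frac1m\sum_{k=1}^md_{D_k}^2(x)}{d_D^2(x)}, \tag{2.1}$$

with $\kappa:=1$ if $D=\mathcal H$.

**Lemma 2.3.** *If (Q) holds, then $\kappa>0$.*

*Proof.* The summation map $V_1^\perp\times\dots\times V_m^\perp\to V^\perp$ is onto. Hence its adjoint $x\mapsto(Q_1x,\dots,Q_mx)$ is bounded below on $V^\perp$. ∎

### 2.3 Linear maps

**Lemma 2.4.** *Let $\mathcal E,\mathcal H$ be Euclidean spaces and let $T_0,\dots,T_e:\mathcal E\to\mathcal H$ be linear. Suppose that $(T_1,\dots,T_e):\mathcal E\to\mathcal H^e$ is onto and that $\dim\mathcal H>e$. If $T_0\omega\in\operatorname{span}\{T_1\omega,\dots,T_e\omega\}$ for all $\omega$ in a nonempty open set, then $T_0=\sum_{l=1}^et_lT_l$ for some scalars $t_l$.*

*Proof.* Identify $\mathcal E$ with $\mathcal E_0\times\mathcal H^e$ so that $T_l(\xi,h)=h_l$ for $l\geq1$, and write $T_0(\xi,h)=S_0\xi+\sum_lS_lh_l$. The polynomial map $T_0(\xi,h)\wedge h_1\wedge\dots\wedge h_e$ vanishes on an open set, hence everywhere. Its terms have different multidegrees in $(\xi,h_1,\dots,h_e)$, so
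$$S_0\xi\wedge h_1\wedge\dots\wedge h_e=0\quad\text{and}\quad S_lh_l\wedge h_1\wedge\dots\wedge h_e=0$$
identically. Any independent family of at most $e+1$ vectors extends to an independent family of $e+1$ vectors. Therefore $S_0=0$, and $S_lh\in\mathbb Rh$ for all $h\in\mathcal H$. The latter forces $S_l$ to be a multiple of the identity. ∎

## 3 Product space reformulations for monotone inclusions

### 3.1 The reformulation with reduced dimension

We first state the result to be improved. Let $\boldsymbol j_{r-1}(x):=(x,\dots,x)\in\mathcal H^{r-1}$.

**Fact 3.1 (Campoy's reformulation).** *Let $r\geq2$, let $A_1,\dots,A_r$ be maximally monotone and let $\gamma>0$. The operators*
$$\boldsymbol B:=A_1\times\dots\times A_{r-1},\qquad \boldsymbol K:=\tfrac1{r-1}(A_r\times\dots\times A_r)+N_{\boldsymbol j_{r-1}(\mathcal H)}$$
*are maximally monotone on $\mathcal H^{r-1}$, and the following hold.*

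(i) $J_{\gamma\boldsymbol B}=J_{\gamma A_1}\times\dots\times J_{\gamma A_{r-1}}$.

(ii) $J_{\gamma\boldsymbol K}(\boldsymbol x)=\boldsymbol j_{r-1}\big(J_{\frac\gamma{r-1}A_r}(\frac1{r-1}\sum_ix_i)\big)$.

(iii) $\operatorname{zer}(\boldsymbol B+\boldsymbol K)=\boldsymbol j_{r-1}(\operatorname{zer}\sum_iA_i)$.

(iv) $J_{\gamma(\boldsymbol B+\boldsymbol K)}(\boldsymbol j_{r-1}(x))=\boldsymbol j_{r-1}\big(J_{\frac\gamma{r-1}\sum_iA_i}(x)\big)$.

*If $A_i=N_{C_i}$ for all $i$, then (i) and (ii) are the projectors onto $C_1\times\dots\times C_{r-1}$ and $\boldsymbol j_{r-1}(C_r)$.*

*Proof.* See [8, Theorem 3.3 and Proposition 4.3]. ∎

### 3.2 A reformulation whose dimension does not depend on $m$

Let $m\ge1$ and $D\neq\emptyset$. For $\tau\in\mathbb R$, the reflection of $\mathcal H^2$ across the affine subspace $\{(x,y):x+\tau y\in D_k\}$ is
$$R_k^\tau(x,y):=(x,y)-\frac2{1+\tau^2}(e,\tau e),\qquad e:=(\operatorname{Id}-P_{D_k})(x+\tau y).$$
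We define

$$U:=R_m^tR_m^0\cdots R_1^tR_1^0,\qquad t:=\frac1{2m}. \tag{3.1}$$

This is an affine isometry of $\mathcal H^2$. Its inverse consists of the same reflections in reverse order. Each of $U$ and $U^{-1}$ costs two projections onto every $D_k$.

Let $U_0$ be the linear part of $U$, and define bounded linear operators $E,L$ on $\mathcal H$ by $U_0(x,0)=(Ex,Lx)$. Fix $a\in D$; this point is used only in the proofs. All the reflections fix $D\times\{0\}$ pointwise, so

$$U(x,0)=\big(a+E(x-a),\,L(x-a)\big),\qquad E|_V=\operatorname{Id},\qquad L|_V=0. \tag{3.2}$$

The next lemma shows that the contributions of the different constraints to $L$ cannot cancel.

**Lemma 3.2.** *Suppose that $D\ne\emptyset$. Then the following hold.*

(i) *$\langle Lx,x\rangle\ge\frac1{10m}\sum_{k=1}^m\|Q_kx\|^2$ for all $x\in\mathcal H$. In particular, $\ker L=V$.*

(ii) *$\|Lx\|\ge\frac\kappa{10}d_V(x)$ for all $x\in\mathcal H$.*

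(iii) *If (Q) holds, then $\operatorname{ran}L^*=V^\perp$.*

*Proof.* (i): Identify $(x,y)\in\mathcal H^2$ with $x+\mathrm iy$ in the complexification of $\mathcal H$. Denote its Hermitian product, linear in the first argument, by $(\cdot\,|\,\cdot)$.

The linear part of $R_k^\tau$ is the identity on $V_k+\mathrm iV_k$. On the orthogonal complement it is $z\mapsto-\frac{1+\mathrm i\tau}{1-\mathrm i\tau}\bar z$. Hence the linear part of $R_k^tR_k^0$ is $\operatorname{Id}+(\zeta-1)Q_k$, where $\zeta:=\frac{1+\mathrm it}{1-\mathrm it}$. Note that
$$\operatorname{Im}\zeta=\frac{2t}{1+t^2}\ge\frac4{5m},\qquad|\zeta-1|^2=2t\operatorname{Im}\zeta\le\frac1{m^2}.$$

Given $x\in\mathcal H$, set $x_0:=x$, $q_k:=Q_kx_{k-1}$ and $x_k:=x_{k-1}+(\zeta-1)q_k$. Then $x_m=Ex+\mathrm iLx$ and

$$x=x_{k-1}-(\zeta-1)\sum_{l<k}q_l. \tag{3.3}$$

We have $(q_k\,|\,x_{k-1})=\|q_k\|^2$ and $\sum_{l<k}\|q_k\|\|q_l\|\le\frac{m-1}2\sum_k\|q_k\|^2$, where the sum on the left runs over pairs. Therefore
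$$\begin{aligned}\langle Lx,x\rangle&=\operatorname{Im}\sum_k(\zeta-1)(q_k\,|\,x)=\operatorname{Im}\zeta\sum_k\|q_k\|^2-|\zeta-1|^2\sum_{l<k}\operatorname{Im}(q_k\,|\,q_l)\\&\ge\big(1-t(m-1)\big)\operatorname{Im}\zeta\sum_k\|q_k\|^2\ge\frac2{5m}\sum_k\|q_k\|^2.\end{aligned}$$
Applying $Q_k$ to (3.3) gives $\|Q_kx\|\le\|q_k\|+\frac1m\sum_l\|q_l\|$. Thus $\sum_k\|Q_kx\|^2\le4\sum_k\|q_k\|^2$, which proves the inequality. Together with (3.2), it yields $\ker L=V$.

(ii): For $x\in V^\perp$, item (i) and (2.1) give $\|Lx\|\|x\|\ge\frac\kappa{10}\|x\|^2$. The general case follows because $L|_V=0$.

(iii): By (ii) and Lemma 2.3, $L$ has closed range. Hence so does $L^*$, and $\operatorname{ran}L^*=(\ker L)^\perp=V^\perp$. ∎

Assume now that $s\ge2$, adding zero operators if necessary, and put $p:=s-1$. For $\boldsymbol z=(x_1,\dots,x_p,y)\in\mathcal H^s$, write $\hat z:=\frac1p\sum_{i=1}^px_i$. Define $\boldsymbol j,\Phi:\mathcal H\to\mathcal H^s$ and $\Psi:\mathcal H^s\to\mathcal H$ by
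$$\begin{aligned}\boldsymbol j(x)&:=(x,\dots,x,0),\\ \Phi(\xi)&:=(v,\dots,v,\sqrt p\,w),\quad\text{where }(v,w):=U(\xi,0),\\ \Psi(\boldsymbol z)&:=\text{the first component of }U^{-1}(\hat z,y/\sqrt p).\end{aligned}$$
The linear part of $\Phi$ is $\Lambda\xi:=(E\xi,\dots,E\xi,\sqrt p\,L\xi)$. Since $U_0$ is orthogonal, we have
$$\Lambda^*\Lambda=p\operatorname{Id},\qquad\Phi(\xi)=\boldsymbol j(a)+\Lambda(\xi-a),\qquad\Psi(\boldsymbol z)=a+\tfrac1p\Lambda^*(\boldsymbol z-\boldsymbol j(a)).$$
Consequently,

$$\Lambda^*(\boldsymbol z-\Phi(\xi))=p\,(\Psi(\boldsymbol z)-\xi),\qquad\forall\boldsymbol z\in\mathcal H^s,\ \xi\in\mathcal H. \tag{3.4}$$

Moreover, (3.2) and Lemma 3.2(i) give

$$\Phi(\xi)\in\mathcal H^p\times\{0\}\iff\xi\in D\iff\Phi(\xi)=\boldsymbol j(\xi). \tag{3.5}$$

**Theorem 3.3 (Product space reformulation with minimal dimension).** *Let $s\ge2$, $m\geq1$ and $\gamma>0$. Let $A_1,\dots,A_s$ be maximally monotone, let $D_1,\dots,D_m$ be closed affine subspaces satisfying (Q), and let $M$ be as in (1.1). Define $\boldsymbol B,\boldsymbol K:\mathcal H^s\rightrightarrows\mathcal H^s$ by*
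$$\boldsymbol B:=A_1\times\dots\times A_{p}\times N_{\{0\}},\qquad\boldsymbol K(\boldsymbol z):=\begin{cases}\{\boldsymbol w:\Lambda^*\boldsymbol w\in A_s(\xi)\},&\text{if }\boldsymbol z=\Phi(\xi),\\\emptyset,&\text{if }\boldsymbol z\notin\Phi(\mathcal H).\end{cases}$$
*Then the following hold for all $\boldsymbol z=(x_1,\dots,x_p,y)\in\mathcal H^s$.*

(i) *$\boldsymbol B$ is maximally monotone and $J_{\gamma\boldsymbol B}(\boldsymbol z)=(J_{\gamma A_1}(x_1),\dots,J_{\gamma A_p}(x_p),0)$.*

(ii) *$\boldsymbol K$ is maximally monotone and*
$$J_{\gamma\boldsymbol K}(\boldsymbol z)=\Phi\big(J_{\frac\gamma pA_s}(\Psi(\boldsymbol z))\big).$$
*If $A_s$ is uniformly monotone, so is $\boldsymbol K$. If $A_s$ is $\mu$-strongly monotone, then $\boldsymbol K$ is $\frac\mu p$-strongly monotone.*

(iii) $\operatorname{zer}(\boldsymbol B+\boldsymbol K)=\boldsymbol j(\operatorname{zer}M)$.

(iv) $J_{\gamma(\boldsymbol B+\boldsymbol K)}(\boldsymbol z)=\boldsymbol j\big(J_{\frac\gamma pM}(\hat z)\big)$.

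(v) *If all the $A_i$ are subdifferentials (resp. normal cones), then so are $\boldsymbol B$ and $\boldsymbol K$.*

*Proof.* (i): The operator $\boldsymbol B$ is a product of maximally monotone operators, and its resolvent is computed componentwise.

(ii): If $\boldsymbol w\in\boldsymbol K(\Phi(\xi))$ and $\boldsymbol w'\in\boldsymbol K(\Phi(\xi'))$, then
$$\langle\Phi(\xi)-\Phi(\xi'),\boldsymbol w-\boldsymbol w'\rangle=\langle\xi-\xi',\Lambda^*\boldsymbol w-\Lambda^*\boldsymbol w'\rangle.$$
Since $\|\Phi(\xi)-\Phi(\xi')\|=\sqrt p\,\|\xi-\xi'\|$, the operator $\boldsymbol K$ is monotone and inherits uniform and strong monotonicity as stated. By (3.4),
$$\Phi(\xi)\in J_{\gamma\boldsymbol K}(\boldsymbol z)\iff p(\Psi(\boldsymbol z)-\xi)\in\gamma A_s(\xi)\iff\xi=J_{\frac\gamma pA_s}(\Psi(\boldsymbol z)).$$
This is the resolvent formula. Maximality follows from Minty's theorem.

(iii) and (iv): We claim that

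$$\operatorname{gra}(\boldsymbol B+\boldsymbol K)=\{(\boldsymbol j(x),\boldsymbol v):v_1+\dots+v_p\in M(x)\}. \tag{3.6}$$

By (3.5), $\operatorname{dom}(\boldsymbol B+\boldsymbol K)\subseteq\boldsymbol j(D)$. Also $\operatorname{dom}M\subseteq D$. So fix $x\in D$, for which $\Phi(x)=\boldsymbol j(x)$. We have
$$\Lambda^*\boldsymbol w=E^*(w_1+\dots+w_p)+\sqrt p\,L^*w_s.$$
The range of $E^*-\operatorname{Id}$ lies in $V^\perp$ by (3.2), and $\operatorname{ran}L^*=V^\perp$ by Lemma 3.2(iii). Hence given vectors $w_1,\dots,w_p$ can be completed to an element of $\boldsymbol K(\boldsymbol j(x))$ if and only if
$$w_1+\dots+w_p\in A_s(x)+V^\perp.$$
The last factor of $\boldsymbol B(\boldsymbol j(x))$ is the whole of $\mathcal H$. Thus $\boldsymbol v\in(\boldsymbol B+\boldsymbol K)(\boldsymbol j(x))$ if and only if there are $u_i\in A_i(x)$ with $\sum_{i\le p}(v_i-u_i)\in A_s(x)+V^\perp$. Since $V^\perp=\sum_kN_{D_k}(x)$, this proves (3.6).

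Taking $\boldsymbol v=0$ in (3.6) gives (iii). Taking $\boldsymbol v=(\boldsymbol z-\boldsymbol j(x))/\gamma$ gives (iv).

(v): The claim for $\boldsymbol B$ is clear. If $A_s=\partial f$, define $g(\Phi(\xi)):=f(\xi)$, and $g:=+\infty$ outside $\Phi(\mathcal H)$. The subgradient inequality shows that $\boldsymbol w\in\partial g(\Phi(\xi))$ if and only if $\Lambda^*\boldsymbol w\in\partial f(\xi)$. So $\boldsymbol K=\partial g$, and $g$ is an indicator function whenever $f$ is. ∎

**Remark 3.4 (On the dimension and the consistency assumption).** An elementary count shows that the dimension $s$ in Theorem 3.3 cannot be lowered. Consider any reformulation on $\mathcal H^d$ whose resolvents are obtained from the given ones by a fixed finite procedure with linear operations, and which has a zero exactly when $M$ does.

Take $\mathcal H=\mathbb R$, $A_i=N_{\{c_i\}}$ and $D_1=\dots=D_m=\{c_0\}$. Every given resolvent is then constant. The reformulation has a zero if and only if the equation $J_{\boldsymbol B}(2J_{\boldsymbol K}\boldsymbol z-\boldsymbol z)=J_{\boldsymbol K}\boldsymbol z$ is solvable. This is a system of $d$ homogeneous linear equations in $(\boldsymbol z,c)$, so the vectors $c\in\mathbb R^{s+1}$ for which it is solvable form a subspace of codimension at most $d$. That subspace must be $\{c_0=\dots=c_s\}$, whence $d\ge s$.

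With different singletons $D_k$, the same count gives $d\ge r-1$. Hence the assumption $D\ne\emptyset$ is needed to go below $r-1$.

## 4 Feasibility and best approximation problems

### 4.1 The reformulation for sets

For sets, neither convexity nor the closedness in (Q) is required.

**Proposition 4.1.** *Let $s\ge2$ and $m\geq1$. Let $C_1,\dots,C_s\subseteq\mathcal H$ be proximinal, and let $D_1,\dots,D_m$ be closed affine subspaces with $D\ne\emptyset$. Define*
$$\boldsymbol B:=C_1\times\dots\times C_p\times\{0\},\qquad\boldsymbol K:=\Phi(C_s),\qquad C_0:=D\cap\bigcap_{i=1}^sC_i.$$
*Then the following hold.*

(i) *$\boldsymbol B$ is proximinal and $P_{\boldsymbol B}(\boldsymbol z)=P_{C_1}(x_1)\times\dots\times P_{C_p}(x_p)\times\{0\}$.*

(ii) *$\boldsymbol K$ is proximinal and $P_{\boldsymbol K}(\boldsymbol z)=\Phi(P_{C_s}(\Psi(\boldsymbol z)))$.*

(iii) $\boldsymbol B\cap\boldsymbol K=\boldsymbol j(C_0)$.

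(iv) *If $C_0\neq\emptyset$, then $P_{\boldsymbol B\cap\boldsymbol K}(\boldsymbol j(x))=\boldsymbol j(P_{C_0}(x))$ for all $x\in\mathcal H$.*

*If the $C_i$ are closed and convex, then so are $\boldsymbol B$ and $\boldsymbol K$.*

*Proof.* Item (i) holds because the squared distance is separable. By (3.4), $\boldsymbol z-\Phi(\Psi(\boldsymbol z))$ is orthogonal to $\operatorname{ran}\Lambda$, so
$$\|\boldsymbol z-\Phi(\xi)\|^2=\|\boldsymbol z-\Phi(\Psi(\boldsymbol z))\|^2+p\|\Psi(\boldsymbol z)-\xi\|^2.$$
Minimizing over $\xi\in C_s$ gives (ii). Item (iii) follows from (3.5). The remaining assertions hold because $\boldsymbol j$ and $\Phi$ are affine and multiply distances by $\sqrt p$. ∎

**Example 4.2 (Sudoku).** A Sudoku solution is a point of $C_1:=\{0,1\}^{9\times9\times9}$ that lies in five affine subspaces of $\mathcal H=\mathbb R^{9\times9\times9}$. Four of them prescribe the sums over rows, columns, cells and boxes, and the fifth prescribes the clues. With $C_2:=\mathcal H$, Proposition 4.1 turns a solvable puzzle into the intersection of $C_1\times\{0\}$ with one affine subspace of $\mathcal H^2$. The formulation in [8, Section 6.2] uses $\mathcal H^4$.

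### 4.2 Formulas that always give a projector

The count in Remark 3.4 exploits inconsistent problems. It leaves open whether some nested formula like (3.1) could absorb general convex sets that are known to intersect. To rule this out, we classify all such formulas.

In this subsection $\mathcal X$ and $\mathcal H$ are Euclidean spaces. A tuple $C=(C_1,\dots,C_s)$ of subsets of $\mathcal H$ is *admissible* if each $C_i$ is closed and convex with $0\in\operatorname{int}C_i$.

**Definition 4.3 (Projection scheme).** A *projection scheme with $q$ calls* consists of labels $i_1,\dots,i_q\in\{1,\dots,s\}$ and linear maps $Y_k:\mathcal X\times\mathcal H^{k-1}\to\mathcal H$ and $F:\mathcal X\times\mathcal H^q\to\mathcal X$. Given an admissible $C$ and $z\in\mathcal X$, it computes
$$c_k:=P_{C_{i_k}}\big(Y_k(z,c_1,\dots,c_{k-1})\big),\quad k=1,\dots,q,$$
and returns $F_C(z):=F(z,c_1,\dots,c_q)$.

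**Theorem 4.4 (Classification of projection schemes).** *Consider a projection scheme with $q<\dim\mathcal H$ calls. Suppose that $F_C$ is the projector onto a closed convex set for every admissible $C$. Then there are a subspace $W\subseteq\mathcal X$, a set $I\subseteq\{1,\dots,q\}$ and linear maps $G_k:\mathcal H\to\mathcal X$, $k\in I$, all independent of $C$, such that the following hold.*

(i) *$G_k^*G_k=\lambda_k\operatorname{Id}$ with $\lambda_k>0$.*

(ii) *The subspaces $W$ and $\operatorname{ran}G_k$, $k\in I$, are mutually orthogonal.*

(iii) *For every admissible $C$, the map $F_C$ is the projector onto $W+\sum_{k\in I}G_k(C_{i_k})$.*

*Proof.* The case $q=0$ is clear, so we may assume that $\dim\mathcal H\ge2$. We regard $z$, $c_k$, $Y_k$ and $u_k:=Y_k-c_k$ as linear functions of a free variable $\omega=(z,c_1,c_2,\dots)$. Put $I_k:=\{l<k:i_l=i_k\}$.

*Step 1: removal of redundant calls.* Call $k$ *redundant* if one of the following identities between linear maps holds:

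- (a) $Y_k=\sum_{l\in I_k}t_lc_l$, with $t_l\ge0$ and $\sum_lt_l\le1$;
- (b) $Y_k=c_l+tu_l$, with $l\in I_k$ and $t\ge0$.

In every run, such a call returns its own input in case (a) and returns $c_l$ in case (b). It can therefore be eliminated by substitution without changing $F_C$. After finitely many eliminations, no call is redundant. In particular, $Y_k\ne0$ for all $k$.

*Step 2: existence of strict data.* Say that $\omega\in\mathcal X\times\mathcal H^k$ is *strict* if, for all $l\le k$,
$$\langle u_l(\omega),v-c_l(\omega)\rangle<0\qquad\forall v\in\{0\}\cup\{c_j(\omega):j\le k,\ j\ne l,\ i_j=i_l\}.$$
The strict points form an open set $\Omega_k$, on which no $u_l$ vanishes. We show by induction that $\Omega_k\ne\emptyset$, starting from $\Omega_0=\mathcal X$.

Consider the following conditions on $\omega\in\Omega_{k-1}$:
$$Y_k(\omega)\in\operatorname{conv}\big(\{0\}\cup\{c_l(\omega):l\in I_k\}\big),\qquad Y_k(\omega)\in c_l(\omega)+\mathbb R_+u_l(\omega)\quad(l\in I_k).$$
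Each of them defines a relatively closed set, and we claim that each such set has empty interior.

If the first condition held on a nonempty open set, Lemma 2.4 would give $Y_k=\sum_{l\in I_k}t_lc_l$. Evaluating at a point of that set where the $c_l$ are independent would give (a). If one of the other conditions held on a nonempty open set, Lemma 2.4 with $e=1$ would give (b), because $u_l$ is onto. This proves the claim.

Hence some $\omega\in\Omega_{k-1}$ satisfies none of these conditions. Fix it, omit it from the notation, and put $y:=Y_k$. Let $C'$ be the convex hull of $0$ and of the closed balls with center $c_l-\varepsilon u_l$ and radius $\varepsilon\|u_l\|$, for $l\in I_k$. For small $\varepsilon>0$ we have $y\notin C'$, and $c_l$ is the only maximizer of $\langle u_l,\cdot\rangle$ on $C'$.

Because $C'$ contains the $l$-th ball, only points of $c_l+\mathbb R_+u_l$ project onto $c_l$. So $\pi:=P_{C'}(y)$ differs from $c_l$, and $\langle u_l,\pi-c_l\rangle<0$ for all $l\in I_k$. Set $c_k:=\pi+\eta(y-\pi)$ with $\eta\in{]0,1[}$ small. Then $\langle u_l,c_k-c_l\rangle<0$ for $l\in I_k$, and for all $v\in C'$,
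$$\langle y-c_k,v-c_k\rangle=(1-\eta)\big(\langle y-\pi,v-\pi\rangle-\eta\|y-\pi\|^2\big)<0.$$
Thus $(\omega,c_k)\in\Omega_k$.

*Step 3: tangential perturbations.* In $\mathcal X\times\mathcal H^q$, define the subspaces $T(\omega)$ and the open set $\Delta$ by
$$T(\omega):=\{\delta:\langle u_k(\omega),c_k(\delta)\rangle=0\ \ \forall k\},\qquad\Delta:=\{\delta:\langle u_k(\delta),c_k(\delta)\rangle>0\ \ \forall k\}.$$
We claim that $T(\omega)\cap\Delta\ne\emptyset$ for a dense set of $\omega$.

The map $(u_1,\dots,u_q)$ is onto $\mathcal H^q$ by its triangular form, so it is open. Let $O_1,\dots,O_q\subseteq\mathcal H$ be nonempty and open, and let $\Gamma_k$ be the set of nonzero vectors orthogonal to some element of $O_k$. It suffices to find $\delta\in\Delta$ with $c_k(\delta)\in\Gamma_k$ for all $k$.

The set $\Gamma_k$ is nonempty and invariant under multiplication by nonzero scalars. It is also open. Indeed, if $h\ne0$ is orthogonal to $\nu\in O_k$ and $h'$ is close to $h$, then the projection of $\nu$ onto $\{h'\}^\perp$ lies in $O_k$.

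The points $\delta\in\mathcal X\times\mathcal H^{k-1}$ that satisfy the requirements for all indices below $k$ form an open set. Suppose that it is nonempty. Since $Y_k\ne0$, it contains a point with $Y_k(\delta)\ne0$. Choose $h\in\Gamma_k$ with $\langle Y_k(\delta),h\rangle>0$. For small $\varepsilon>0$, the point $(\delta,\varepsilon h)$ satisfies the requirements for the index $k$ as well. The claim follows by induction.

*Step 4: an orthogonality relation.* Put $\rho:=z-F$. Let $\omega\in\Omega_q$ and $\delta\in T(\omega)\cap\Delta$, and set $\omega':=\omega+\tau\delta$ with $|\tau|$ small. Let $C_i$ be the convex hull of a small closed ball around $0$ and of the points $c_k(\omega)$, $c_k(\omega')$ with $i_k=i$. This tuple is admissible, and
$$P_{C_{i_k}}(Y_k(\omega))=c_k(\omega),\qquad P_{C_{i_k}}(Y_k(\omega'))=c_k(\omega').$$
To see this, we test the inequality of Fact 2.2 on the generators of $C_{i_k}$. For the ball and for the points with index $j\ne k$, it holds by strictness and continuity. For the index $k$ itself,
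$$\langle u_k(\omega),c_k(\omega')-c_k(\omega)\rangle=0,\qquad\langle u_k(\omega'),c_k(\omega)-c_k(\omega')\rangle=-\tau^2\langle u_k(\delta),c_k(\delta)\rangle\le0.$$

Consequently $F_C(z(\omega))=F(\omega)$ and $F_C(z(\omega'))=F(\omega')$. As $F_C$ is a projector, Fact 2.2 gives $\tau\langle\rho(\omega),F(\delta)\rangle\le0$. Both signs of $\tau$ are allowed, and $T(\omega)\cap\Delta$ is a nonempty open subset of $T(\omega)$. Hence

$$\langle\rho(\omega),F(\delta)\rangle=0\qquad\forall\delta\in T(\omega). \tag{4.1}$$

*Step 5: comparison of coefficients.* Write $F=\Pi z+\sum_kG_kc_k$. Then (4.1) says that
$$\Pi^*\rho(\omega)=0\quad\text{and}\quad G_k^*\rho(\omega)\in\mathbb Ru_k(\omega)\quad\text{for all }k.$$
By Step 3 this holds on a dense subset of $\Omega_q$. Since $u_k\ne0$ on $\Omega_q$, it holds on all of $\Omega_q$. Lemma 2.4 now gives the identities $\Pi^*\rho=0$ and $G_k^*\rho=\lambda_ku_k$, with $\lambda_k\in\mathbb R$.

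The first identity means that $\Pi^*=\Pi^*\Pi$ and $\Pi^*G_k=0$. So $\Pi$ is the orthogonal projector onto a subspace $W$ that is orthogonal to every $\operatorname{ran}G_k$. The second identity then reads
$$G_k^*z-\sum_lG_k^*G_lc_l=\lambda_k(Y_k-c_k).$$
The map $Y_k$ does not involve $c_l$ for $l\ge k$. Hence $G_k^*G_k=\lambda_k\operatorname{Id}$, and $G_k^*G_l=0$ for $l>k$. Taking adjoints, $G_k^*G_l=0$ for all $l\ne k$.

Let $I:=\{k:\lambda_k>0\}$. Then $G_k=0$ for $k\notin I$, and $Y_k=\lambda_k^{-1}G_k^*z$ for $k\in I$. Thus, for every admissible $C$,
$$F_C(z)=\Pi z+\sum_{k\in I}G_kP_{C_{i_k}}(\lambda_k^{-1}G_k^*z).$$
This map takes values in the set in (iii) and fixes each of its points, which completes the proof. ∎

### 4.3 The minimal dimension

The following definition asks little of a reformulation, which makes the lower bound stronger. It only involves problems in which the origin lies in every $D_k$ and in the interior of every $C_i$. It also allows the intersection in the product space to be any linear lift of the solution set.

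**Definition 4.5 (Two-set reformulation).** A *two-set reformulation of type $(s,m)$ and dimension $d$* consists of a vector $\sigma\in\mathbb R^d$ and two fixed finite procedures from $\mathcal H^d$ to $\mathcal H^d$. They may use vector addition, multiplication by fixed scalars, and the projectors $P_{C_i}$ and $P_{D_k}$, any number of times and in any order.

We require the following for every Euclidean space $\mathcal H$, every admissible $(C_1,\dots,C_s)$ and all linear subspaces $D_1,\dots,D_m$. The procedures compute the projectors onto two closed convex sets $\boldsymbol B,\boldsymbol K\subseteq\mathcal H^d$, and

$$S(\boldsymbol B\cap\boldsymbol K)=D\cap\bigcap_{i=1}^sC_i,\qquad\text{where }S\boldsymbol z:=\sum_{j=1}^d\sigma_jz_j. \tag{4.2}$$

Empty intersections are understood to be $\mathcal H$.

**Theorem 4.6 (Minimal dimension of a two-set reformulation).** *Let $r=s+m\ge2$. The least dimension of a two-set reformulation of type $(s,m)$ is $d^*(s,m)=\min\{r-1,\max\{s,2\}\}$.*

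*Proof.* Fact 3.1 gives dimension $r-1$. For $m\geq1$, Proposition 4.1 gives dimension $\max\{s,2\}$, after adding copies of $\mathcal H$ to the list of sets if $s<2$. So $d^*(s,m)$ is attained.

Conversely, take a reformulation of dimension $d$. Clearly $d\ge1$. Let $\mathcal H=\mathbb R^n$, with $n$ larger than $r$ and than the number of projections in either procedure. Fix subspaces $D_k$ with $D\ne\{0\}$. We first prove that

$$dn\ge sn-\dim D. \tag{4.3}$$

Since the maps $P_{D_k}$ are linear, both procedures are projection schemes on $\mathcal X=\mathcal H^d$. Apply Theorem 4.4 to each. Denote the two index sets by $I_B$ and $I_K$, made disjoint, and put $I:=I_B\cup I_K$ and $\Theta_k:=\lambda_k^{-1}G_k^*$.

Let $X_B$ and $X_K$ be the subspaces $\boldsymbol B$ and $\boldsymbol K$ obtained when all $C_i=\mathcal H$, and put $Z:=X_B\cap X_K$. Then $S(Z)=D$ and, for every admissible $C$,

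$$\boldsymbol B\cap\boldsymbol K=\{\boldsymbol z\in Z:\Theta_k\boldsymbol z\in C_{i_k}\ \ \forall k\in I\}. \tag{4.4}$$

Let $\mathcal L$ be the linear map that sends $\alpha\in\mathcal H^I$ to the functional $\sum_k\langle\alpha_k,\Theta_k\,\cdot\,\rangle$ on $Z$. We estimate $\dim\ker\mathcal L$ from both sides.

*Upper estimate.* If $\alpha\in\ker\mathcal L$, then $\sum_k\Theta_k^*\alpha_k\in Z^\perp$. So this sum equals $b+b'$ for some $b\in X_B^\perp$ and $b'\in X_K^\perp$. Put
$$w:=\sum_{k\in I_B}\Theta_k^*\alpha_k-b=b'-\sum_{k\in I_K}\Theta_k^*\alpha_k.$$
By Theorem 4.4(i) and (ii), $\alpha_k=G_k^*w$ for $k\in I_B$, and $\alpha_k=-G_k^*w$ for $k\in I_K$. Thus $\ker\mathcal L$ is contained in a linear image of $\mathcal H^d$, and $\dim\ker\mathcal L\le dn$.

*Lower estimate.* Choose a basis $a_1,\dots,a_n$ of $\mathcal H$ with no vector in $D^\perp$. Fix $i\le s$ and $j\le n$. Take $C_i:=\{x:|\langle a_j,x\rangle|\le1\}$, and let the other convex sets be $\mathcal H$. By (4.2) and (4.4), the functional $\langle a_j,S\,\cdot\,\rangle$ is bounded, and hence zero, on the subspace
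$$\{\boldsymbol z\in Z:\langle a_j,\Theta_k\boldsymbol z\rangle=0\text{ whenever }i_k=i\}.$$
On $Z$ it is therefore a linear combination of the functionals that define this subspace. In other words, it equals $\mathcal L\alpha^{ij}$ for some $\alpha^{ij}$ that is supported on $\{k:i_k=i\}$ and has all its components in $\mathbb Ra_j$. Moreover $\alpha^{ij}\ne0$, because $S(Z)=D$ and $a_j\notin D^\perp$.

The $sn$ vectors $\alpha^{ij}$ are linearly independent, since different values of $i$ give disjoint supports and the $a_j$ are independent. The map $\mathcal L$ sends their span into $\{\langle a,S\,\cdot\,\rangle|_Z:a\in\mathcal H\}$, a space of dimension $\dim D$. Hence $\dim\ker\mathcal L\ge sn-\dim D$, and (4.3) follows.

If $m=0$, then $D=\mathcal H$ and (4.3) gives $d\ge s-1=r-1$. If $m\ge1$, take all the $D_k$ equal to one line. Then $dn\ge sn-1$, so $d\ge s$.

It remains to show that $d=1$ and $s\le1$ imply $r\le2$. In this case $S$ is a nonzero multiple of the identity. Let $D_k=\{\nu_k\}^\perp$ for unit vectors $\nu_k$, and let $C_1=\mathcal H$ if $s=1$. Then $\boldsymbol B\cap\boldsymbol K=D$.

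The maps $P_{\boldsymbol B}$ and $P_{\boldsymbol K}$ are linear projectors that depend continuously on $(\nu_1,\dots,\nu_m)$. This tuple ranges over a connected set, so their ranks are constant. When the $\nu_k$ coincide, both $\boldsymbol B$ and $\boldsymbol K$ contain a hyperplane. Hence both always have codimension at most one. Choosing independent $\nu_k$ gives
$$m\le\operatorname{codim}\boldsymbol B+\operatorname{codim}\boldsymbol K\le2,$$
which settles the case $s=0$.

If $s=1$, then (4.2) and (4.4) force $I\ne\emptyset$. For $k\in I$, the map $G_k:\mathcal H\to\mathcal H$ is injective and hence onto. So one of the two codimensions is zero, and $m\le1$. ∎

### 4.4 The angle between the two sets

The speed of projection methods for two subspaces is governed by their Friedrichs angle, whose sine is
$$\sin(\boldsymbol B,\boldsymbol K):=\inf_{\boldsymbol z\in\boldsymbol K\setminus\boldsymbol B}\frac{d_{\boldsymbol B}(\boldsymbol z)}{d_{\boldsymbol B\cap\boldsymbol K}(\boldsymbol z)}.$$
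Consider $r=m$ linear subspaces with $D\ne\mathcal H$, and let $\kappa$ be as in (2.1). Directly from the definitions, this sine equals $\sqrt\kappa$ for Pierra's reformulation and is at least $\sqrt\kappa$ for Campoy's. Below dimension $r-1$ the square root is necessarily lost, and dimension two is already optimal up to a constant.

**Theorem 4.7 (Optimal conditioning below dimension $r-1$).** *The following hold.*

(i) *The sets $\boldsymbol B=\mathcal H\times\{0\}$ and $\boldsymbol K=U(\boldsymbol B)$, given by Proposition 4.1 with $C_1=C_2=\mathcal H$, satisfy $\sin(\boldsymbol B,\boldsymbol K)\ge\kappa/10$.*

(ii) *For every two-set reformulation of type $(0,r)$ and dimension $d\le r-2$, there is a family of $r$-tuples of hyperplanes of $\mathbb R^{r+1}$ along which $\kappa\to0$ and $\sin(\boldsymbol B,\boldsymbol K)=O(\kappa)$.*

*Proof.* (i): For $\boldsymbol z=U(\xi,0)$ we have $d_{\boldsymbol B}(\boldsymbol z)=\|L\xi\|$. Also $d_{\boldsymbol B\cap\boldsymbol K}(\boldsymbol z)=d_D(\xi)$, because $U$ is an isometry that fixes $D\times\{0\}$ pointwise. Now apply Lemma 3.2(ii).

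(ii): Let $e_0,\dots,e_r$ be the standard basis, and let $D_k(\varepsilon):=\{e_0+\varepsilon e_k\}^\perp$. The Gram matrix of the unit normals is $(\boldsymbol 1\boldsymbol 1^T+\varepsilon^2\operatorname{Id})/(1+\varepsilon^2)$. Hence, for $\varepsilon>0$,
$$\kappa=\frac{\varepsilon^2}{r(1+\varepsilon^2)},\qquad D(\varepsilon)=\mathbb R\,(e_1+\dots+e_r-\varepsilon e_0).$$

Applying (4.2) with $\mathcal H=D_1=\dots=D_r=\mathbb R$ gives a vector $v\in\mathbb R^d$ that is fixed by both procedures and satisfies $\langle\sigma,v\rangle=1$. Return to $\mathcal H=\mathbb R^{r+1}$. For $x\in\{e_0\}^\perp$, write $v\otimes x:=(v_1x,\dots,v_dx)$ and define
$$\boldsymbol z(\varepsilon):=P_{\boldsymbol K(\varepsilon)}(v\otimes x),\qquad\boldsymbol h(\varepsilon):=\boldsymbol z(\varepsilon)-P_{\boldsymbol B(\varepsilon)}(\boldsymbol z(\varepsilon)).$$
Every $P_{D_k(0)}$ fixes $x$. Thus $\boldsymbol z(0)=v\otimes x$ and $\boldsymbol h(0)=0$.

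Each component of $\boldsymbol h(\varepsilon)$ is a fixed linear combination of products of the projectors $P_{D_k(\varepsilon)}$, applied to $x$. In particular, it is smooth in $\varepsilon$. The derivative of $P_{D_k(\varepsilon)}x$ at $\varepsilon=0$ is $-x_ke_0$, and every $P_{D_l(0)}$ maps $\mathbb Re_0$ into itself. By the product rule, $\boldsymbol h'(0)=g(x)\otimes e_0$ for a linear map $g:\{e_0\}^\perp\to\mathbb R^d$.

Since $d+1<r$, we can choose a unit vector $x\in\{e_0\}^\perp$ with $g(x)=0$ and $\sum_kx_k=0$. Then
$$d_{\boldsymbol B(\varepsilon)}(\boldsymbol z(\varepsilon))=\|\boldsymbol h(\varepsilon)\|=O(\varepsilon^2).$$
On the other hand, $x\perp D(\varepsilon)$ for $\varepsilon>0$. So the functional $\langle x,S\,\cdot\,\rangle$ vanishes on $\boldsymbol B(\varepsilon)\cap\boldsymbol K(\varepsilon)$, while its value at $\boldsymbol z(\varepsilon)$ tends to $1$. The distance from $\boldsymbol z(\varepsilon)$ to that intersection therefore stays bounded away from zero. Hence the sine is $O(\varepsilon^2)=O(\kappa)$. ∎

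## 5 Consequences for splitting algorithms

The operators in Theorem 3.3 do not depend on $\gamma$, so any two-operator resolvent method applies to them with its usual range of parameters. By Theorem 3.3(iv), this includes methods for the resolvent of a sum. We spell out the Douglas–Rachford algorithm. It stores $s$ vectors, whereas the one in [8, Theorem 5.1] stores $s+m-1$.

**Theorem 5.1 (Douglas–Rachford algorithm with $s$ variables).** *In the setting of Theorem 3.3, suppose that $\operatorname{zer}M\ne\emptyset$ and let $\lambda\in{]0,2[}$. Given $x_{1,0},\dots,x_{p,0},y_0\in\mathcal H$, set for $n=0,1,2,\dots$*
$$\left\lfloor\begin{aligned}(g_n,h_n)&=U^{-1}\Big(\tfrac1p\textstyle\sum_{i=1}^px_{i,n},\ y_n\Big),\\\xi_n&=J_{\frac\gamma pA_s}(g_n),\\(v_n,w_n)&=U(\xi_n,0),\\x_{i,n+1}&=x_{i,n}+\lambda\big(J_{\gamma A_i}(2v_n-x_{i,n})-v_n\big),\quad i=1,\dots,p,\\y_{n+1}&=y_n-\lambda w_n.\end{aligned}\right.$$
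*Then $\xi_n\rightharpoonup x^\star$ for some $x^\star\in\operatorname{zer}M$. If $A_s$ is uniformly monotone, then $\xi_n\to x^\star$.*

*Proof.* Put $\boldsymbol z_n:=(x_{1,n},\dots,x_{p,n},\sqrt p\,y_n)$. By Theorem 3.3(i) and (ii), we have $J_{\gamma\boldsymbol K}(\boldsymbol z_n)=\Phi(\xi_n)$, and $(\boldsymbol z_n)$ is the sequence of Fact 2.1 for the pair $(\boldsymbol B,\boldsymbol K)$. By that fact and Theorem 3.3(iii), $\Phi(\xi_n)\rightharpoonup\boldsymbol j(x^\star)=\Phi(x^\star)$ for some $x^\star\in\operatorname{zer}M$. If $A_s$ is uniformly monotone, then so is $\boldsymbol K$, and the convergence is strong. Finally, apply the continuous affine map $\Psi$, which satisfies $\Psi\circ\Phi=\operatorname{Id}$ by (3.4). ∎

**Remark 5.2 (On primal-dual methods).** A particular algorithm with $s$ variables can also be obtained by aggregating the affine constraints into the equation $\sum_k(x-P_{D_k}(x))=0$ and applying the primal-dual method of Aragón-Artacho, Boţ and Torregrosa-Belén [3, Theorem 3.3]. What Theorem 3.3 and Proposition 4.1 add is an equivalent two-operator or two-set problem, which is available to every method and also covers nonconvex sets.

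**Remark 5.3 (On forward evaluations).** When $p\ge2$, a $\beta$-cocoercive operator $T$ can be added to $M$ without increasing the dimension. Let $b:=1/(4\beta)$ and
$$\boldsymbol F(\boldsymbol z):=\big(bx_1,\ bx_2-2bx_1+T(x_1),\ 0,\dots,0\big).$$
Consider two points, and let $\delta_1$, $\delta_2$ and $\delta_T$ be the corresponding increments of $x_1$, $x_2$ and $T(x_1)$. The usual forward-backward estimate (compare [1]) gives
$$b\|\delta_1-\delta_2\|^2+\langle\delta_T,\delta_2\rangle\ge b\|\delta_1-\delta_2\|^2-\|\delta_T\|\|\delta_1-\delta_2\|+\beta\|\delta_T\|^2\ge0,$$
so $\boldsymbol F$ is monotone.

Since $\boldsymbol F$ is triangular, $J_{\gamma(\boldsymbol B+\boldsymbol F)}$ is computed for every $\gamma>0$ by forward substitution, with one evaluation of $T$ and one resolvent of each of $A_1,\dots,A_p$. In particular, $\boldsymbol B+\boldsymbol F$ is maximally monotone. The components of $\boldsymbol F(\boldsymbol j(x))$ add up to $T(x)$. Hence (3.6), and with it Theorem 3.3(iii) and (iv), holds for $\boldsymbol B+\boldsymbol F$ and $M+T$.
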